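# Inferring Networks of Diffusion at the Fano Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contagion leaves a record of when each node was infected, and from many such cascades one hopes to reconstruct the network that carried them. How many cascades does a given precision and recall require? The standard lower bound is Fano's: the entropy of a family of networks, divided by the information in one cascade. We prove that this bound, applied to the best family, is exact to first order. The result holds for every class of sparse networks, on either side of the epidemic threshold, for cascades that start from independent random seeds and whose times are recorded on a finite scale. More generally, for every prior on sparse networks, an optimization problem about a *single* cascade determines how much entropy is left after many cascades and which edges can be recovered.

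We solve this problem in two settings. For an arbitrary bounded-degree network whose shape is known and whose node names are not, the recoverable edges are those inside the blocks of the principal partition of the cascade's entropy function. On planar and other hyperfinite networks, a polynomial-time algorithm comes arbitrarily close to this limit without knowing the shape. For sparse random directed networks, we obtain the optimal recall as an explicit function of the number of cascades.

**Keywords:** networks of diffusion, information cascades, sample complexity, Fano's inequality

## 1. Introduction

News, behaviors and diseases travel over networks that we seldom see. What we can often measure is the time at which each node is reached. Gomez-Rodriguez, Leskovec and Krause [2010] showed that these times suffice to reconstruct much of the network. They judged their algorithm, NetInf, by precision and recall, and measured by simulation how its accuracy grows with the amount of data on networks of very different structure.

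Their experiments raise questions that concern every algorithm. How much data does a given recall require? Which edges become visible first? How do the answers depend on the network?

Later theory has given orders of magnitude. For $n$ nodes of degree at most $d$, about $\mathrm{poly}(d)\log n$ cascades suffice under various assumptions [Netrapalli and Sanghavi 2012; Abrahao et al. 2013; Daneshmand et al. 2014], and $\Omega(d\log n)$ are necessary [Netrapalli and Sanghavi 2012; Park and Honorio 2016]. These lower bounds follow one recipe. Choose a distribution $\nu$ on networks $G$. Identifying $G$ takes $H_\nu(G)$ nats, and a cascade $T$ supplies at most $I_\nu(G;T)$ of them. The recipe ignores all redundancy between cascades, so one would expect it to be loose.

**Our approach to the limits of network inference.** We show that the recipe loses nothing. For every class of sparse networks, the number of cascades needed to recover all but $o(n)$ edges is, up to $o(\log n)$,
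$$\max_\nu\ \frac{H_\nu(G)}{I_\nu(G;T)},$$
where $\nu$ ranges over distributions on the class with entropy of order $n\log n$ (Corollary 1). A refinement gives the whole learning curve (Theorem 1) and the recoverable edges at every sample size (Theorem 2). We assume no correlation decay, incoherence or absence of short cycles.

The proof identifies the source of redundancy. We collect a maximal set of local facts about the network that the data nearly determine, and we show that the cascades are almost independent given these facts. If they were not, past cascades would help to predict a new one. The few inputs on which the prediction depends most would then disclose a further local fact, contradicting maximality.

Section 2 states the problem and the model. Section 3 introduces the single-cascade formulation and proves that it is exact. Section 4 evaluates it and gives an efficient algorithm. Sections 5 and 6 discuss related work and what remains open.

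## 2. The network inference problem

### 2.1 Problem statement

A network $G$ is a loopless directed graph on $V=\{1,\dots,n\}$ with edge set $E$. Reciprocal edges and cycles are allowed. Degrees and graph distances ignore direction.

An *ensemble* is a distribution on networks for each $n$. It is *sparse* if for every $\eta>0$ there is a $\Delta$ such that, for large $n$, the expected number of edges touching a node of degree above $\Delta$ is at most $\eta n$. Examples are bounded-degree ensembles, Erdős–Rényi graphs of constant mean degree, and heavy-tailed ensembles with uniformly integrable degrees. All ensembles below are sparse, so $\mathbb E|E|=O(n)$. Logarithms are natural, and
$$N=n\log n .$$

A cascade produces a record $T=(T(v))_{v\in V}$ over a fixed finite alphabet $\mathcal A$. We observe $W=(T_1,\dots,T_m)$, where the records are independent copies of $T$ given $G$, and $m=O(\log n)$. We ignore the rounding of $m$ to an integer.

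An estimator maps $W$ to a set of ordered pairs. It may know the ensemble and the cascade model. Numbers of edges found or missed are always expected values. An estimator *recovers* a set $F\subseteq E$ if it misses $o(n)$ edges of $F$ and outputs $o(n)$ non-edges.

**Problem 1.** *Given an ensemble and $c>0$, determine which edges can be recovered from $c\log n$ cascades.*

### 2.2 Cascade transmission model

Each node is independently a *seed* with a fixed probability $\varepsilon\in(0,1)$. Seeds represent external influence and are infected at time $0$. Each edge has an independent delay $\tau\in(0,\infty]$ from a fixed law, where $\tau=\infty$ means that transmission fails. The infection time $t_v$ is the least total delay of a path from a seed to $v$.

The record $T(v)$ tells which of finitely many intervals contains $t_v$. The first two intervals are $\{0\}$ and $(0,s]$. Let $q=\Pr(\tau\le s)>0$. We assume that the clock resolves single transmissions in one of two senses:

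- **(a)** $\tau>s/2$ always. This covers discrete time and power laws with a minimum delay.
- **(b)** All degrees are at most $\Delta$, and $4\Delta^2q<1-\varepsilon$. This covers exponential delays when $s$ is small.

Section 3 uses only two properties of this model.

**Locality.** A *$b$-sampler* maps $bn$ independent fair bits to $\mathcal A^n$ so that each output reads $b$ bits and each bit is read by at most $b$ outputs. A model is *local* if for every $\eta>0$ there is a $b$ with the following property. For large $n$, each $G$ can be assigned a $b$-sampler whose output $Y$ is coupled to $T$ so that they differ at no more than $\eta n$ nodes, on average over $G$ and the cascade.

**Testability.** A model is *testable* if for every $\Delta$ there are $\psi:\mathcal A^2\to\mathbb R$ and $\gamma>0$ such that $\mathbb E[\psi(T(u),T(v))\mid G]$ is at most $-\gamma$ for every non-edge with $u\ne v$, and at least $\gamma$ for every edge whose ends have degree at most $\Delta$.

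**Proposition 1.** *The cascade model is local and testable. With bounded degrees, the sampler can be chosen so that $\Pr(T(v)\ne Y(v)\mid G)\le\eta$ for every $G$ and $v$.*

*Proof.* Fix the delays and run Dijkstra's algorithm backward from $v$. The $k$-th settled node has a shortest path to $v$ with fewer than $k$ edges, and the first settled seed determines $t_v$. Restricting to paths with at most $R$ edges therefore changes $t_v$ with probability at most $(1-\varepsilon)^R$.

By sparsity, a set with a small expected fraction of the nodes has a neighborhood with a small expected fraction of the nodes. Apply this $R$ times. For large $\Delta$, deleting the edges at nodes of degree above $\Delta$ then affects an arbitrarily small fraction of the $R$-neighborhoods.

Generate each seed indicator and delay monotonically from a uniform variable. After the two modifications, each event $\{t_v\le y\}$ is monotone in boundedly many of these variables, and each variable affects boundedly many nodes. Truncating the variables to $\ell$ binary digits, one at a time, changes such an event with probability $O(2^{-\ell})$. Padding with dummy bits gives the sampler.

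For testability, note that
$$\mathbb E\big[(1\{t_u=0\}-\varepsilon)\,1\{t_v\le s\}\mid G\big]=\varepsilon(1-\varepsilon)\,p_{uv},\tag{1}$$
where $p_{uv}$ is the probability that the seed status of $u$ decides whether $t_v\le s$.

In case (a), $p_{uv}=0$ for a non-edge. For an edge into a node of in-degree $d$, we have $p_{uv}=(1-\varepsilon)q(1-\varepsilon q)^{d-1}$.

In case (b), a non-edge requires two consecutive delays of at most $s$ leading into $v$, so $p_{uv}\le\Delta^2q^2$. For an edge, it suffices that $v$ is not a seed, that $\tau_{uv}\le s$, and that all other delays into $u$ and $v$ exceed $s$. Thus $p_{uv}\ge(1-\varepsilon)q(1-2\Delta q)\ge2\Delta^2q^2$.

In both cases, subtracting a constant from the statistic in (1) gives $\psi$. ∎

Locality is preserved when records are coarsened, or independently erased or corrupted. It also holds for any fixed randomized neighbor-update rule run for boundedly many rounds, such as a threshold contagion. Theorem 1 applies to all these models.

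### 2.3 Three standard facts

Let $\omega(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)+\delta\log|\mathcal A|$, which tends to $0$ with $\delta$. For F1 and F3, see Cover and Thomas [2006].

- **F1.** If $X,X'\in\mathcal A^\ell$ differ in at most $\delta\ell$ places on average, with $\delta\le1/2$, then $H(X\mid X')\le\sum_iH(X_i\mid X_i')\le\ell\,\omega(\delta)$.
- **F2** [Marton 1986]. A law on $\{0,1\}^\ell$ at relative entropy $D$ from the uniform law can be coupled to it with expected Hamming distance at most $\sqrt{\ell D/2}$.
- **F3.** Let a node set $C$ of bounded size have parts $C_1,\dots,C_p$ whose records are mutually independent. Let $\hat h$ denote empirical entropy over $m$ independent samples. Then $\Pr\big(\sum_i\hat h(C_i)-\hat h(C)\ge y\big)\le(m+1)^{O(1)}e^{-my}$.

## 3. A single-cascade formulation and its exactness

### 3.1 The formulation

A *genie* is a discrete random variable $U$ that is independent of the cascades given $G$. It represents a hint about the network. It *certifies* the pairs that are edges with probability one given $U$. Define
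$$\Phi_m(U)=H(G\mid U)-m\,I(G;T\mid U),\qquad \Phi_m=\sup_U\Phi_m(U).$$
These quantities involve only one cascade. By the chain rule,
$$H(G\mid W)\ \ge\ H(G\mid W,U)=\Phi_m(U)+\sum_{j=1}^mI(T_j;T_1,\dots,T_{j-1}\mid U).\tag{2}$$
Hence $H(G\mid W)\ge\Phi_m$. This is Fano's argument with a hint. Our main result is the reverse inequality.

**Theorem 1.** *For every sparse ensemble, every local model and $m=O(\log n)$,*
$$H(G\mid W)=\Phi_m+o(N).$$

Locality cannot simply be dropped. Suppose each node has one uniformly random parent, and each observation discloses each node's parent independently with probability $1/\log n$. Shearer's inequality gives $I(G;T\mid U)\ge H(G\mid U)/\log n$, so $\Phi_m=0$ for $m=c\log n$ with $c\ge1$. Yet a fraction $e^{-c}$ of the parents is never seen.

### 3.2 Constructing an optimal genie

What we learn from the data depends on the data, so it is not a genie. The first lemma removes this dependence.

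**Lemma 1.** *Let $X$ have any joint distribution with $(G,W)$ such that $H(X\mid G)=O(n)$. Let $X'$ be the genie with the same conditional law given $G$. Then $H(X'\mid W)\le H(X\mid W)+o(N)$.*

*Proof.* If $m\le\sqrt{\log n}$, then $H(W)=o(N)$ and the claim is immediate. Otherwise, fix $\eta$ and the corresponding samplers. Let $\xi$ be the $bnm$ bits behind the sampler outputs coupled to $W$. They are uniform and independent of $G$, so
$$I(\xi;G,X)\le H(X\mid G)=O(n).$$

Apply F2 conditionally on $(G,X)$, followed by Jensen's inequality. We obtain uniform bits $\xi'$, independent of $(G,X)$, that differ from $\xi$ in $O(n\sqrt m)$ places on average. From $(G,\xi')$, generate sampler outputs and cascades $W'$ coupled to them.

Then $(G,X,W')$ has the law of $(G,X',W)$. Moreover, $W$ and $W'$ differ in at most $2\eta nm+O(n\sqrt m)$ entries on average. By F1,
$$H(X\mid W')\le H(X\mid W)+H(W\mid W')\le H(X\mid W)+nm\,\omega(2\eta+o(1)).$$
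Since $\eta$ is arbitrary, the lemma follows. ∎

**Links.** Fix a small $\eta>0$ and the corresponding $b$-samplers. Output $v$ is a function $g_v$ of $b$ input *slots* $(v,1),\dots,(v,b)$. A *link* is either an edge of $G$ or an ordered pair of distinct slots that read the same bit. Let $\Lambda(G)$ be the set of links. Then $\mathbb E|\Lambda(G)|\le Cn$ for some $C=C(\eta)$.

Among all genies $K$ with $K\subseteq\Lambda(G)$, choose one that comes within $1$ of maximizing
$$\mathbb E|K|-\frac C\eta\cdot\frac{H(K\mid W)}{\log n}.\tag{3}$$
Set $U=(K,g_1,\dots,g_n)$. The functions $g_v$ have total entropy $O(n)$. Comparing $K$ with the empty set in (3) gives
$$H(U\mid W)\le\eta N+o(N).\tag{4}$$

The data nearly determine $U$. They also reveal almost no further links.

**Lemma 2.** *Let $K'\subseteq\Lambda(G)$ be any random set, possibly dependent on the cascades, with $H(K'\mid W,K)=o(N)$. Then $\mathbb E|K'\setminus K|=o(n)$.*

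*Proof.* The set $K\cup K'$ has entropy $O(n)$ given $G$, and entropy at most $H(K\mid W)+o(N)$ given $W$. By Lemma 1, its genie version satisfies the second bound too, and it has the same expected size. Now use the near-maximality of $K$ in (3). ∎

**A fresh cascade.** The slot pairs in $K$ group the slots into connected *classes*. All slots of a class read the same bit. Run the sampler of $G$ once more on fresh bits, and let $x_a\in\{\pm1\}$ be the bit read by class $a$. The output is a function of $(U,x)$.

Different classes may still read the same bit. The next lemma shows that the data cannot exploit these coincidences.

**Lemma 3.** *If $M$ is the number of classes, then $H(x\mid W,U)\ge\mathbb E M\cdot\log2-o(n)$.*

*Proof.* For a set $S$ of classes, define
$$\phi_a(S)=\mathbb E[x_a\mid W,U,x_{S\setminus\{a\}}],\qquad \iota_{aa'}(S)=|\phi_a(S)-\phi_a(S\setminus\{a'\})|.$$
Let $S$ contain each class independently with probability $p$. Reveal the classes in the order of independent uniform arrival times. A sign with mean $\phi$ has entropy at least $\log2-\phi^2$, so the chain rule gives
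$$\mathbb EM\cdot\log2-H(x\mid W,U)\le\int_0^1\mathbb E\sum_a\phi_a(S)^2\,dp.\tag{5}$$

*A prediction must use a class that reads the same bit.* Let $B_a$ be the set of other classes that read the same bit as $a$. Then $|B_a|<b$. Given $(G,W,U,S)$, the sign $x_a$ is fair and independent of the bits on which $\phi_a(S\setminus B_a)$ depends. Hence
$$\mathbb E\sum_a\phi_a(S)^2=\mathbb E\sum_ax_a\phi_a(S)=\mathbb E\sum_ax_a\big(\phi_a(S)-\phi_a(S\setminus B_a)\big).$$
Remove the elements of $B_a$ from $S$ one at a time. Given $(G,W,U,x)$, the law of each intermediate set is at most $(1-p)^{-b}$ times the law of $S$. Therefore
$$\mathbb E\sum_a\phi_a(S)^2\le(1-p)^{-b}\,\mathbb E\sum_a\sum_{a'\in B_a}\iota_{aa'}(S).\tag{6}$$

*Few classes have a large effect on a prediction.* Condition on $(W,U)$. For a fixed set $S$, let $Q_a(S)=\mathbb E\,\phi_a(S)^2\in[0,1]$. Orthogonality of martingale increments gives $\mathbb E\,\iota_{aa'}(S)^2=Q_a(S)-Q_a(S\setminus\{a'\})$. Averaging over $S$ and differentiating the product measure, we get
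$$\mathbb E\sum_{a'}\iota_{aa'}(S)^2=p\,\frac{d}{dp}\mathbb E\,Q_a(S).$$
The integral over $p\in[0,1]$ is at most $1$.

Now draw $p$ uniformly from $[0,1]$, fix $\theta>0$, and list the pairs $(a,a')$ with $\iota_{aa'}(S)\ge\theta$. The list has expected length at most $bn/\theta^2$, and it is a function of $(W,U,S,x)$.

*The list cannot contain many new links.* For each listed pair with $a'\in B_a$, put the first slots of $a$ and $a'$, as a pair, into a set $K'$. These are links outside $K$. Given $(W,K)$, we can describe $K'$ by giving the $g_v$, then $S$ and $x$, and then one bit per list entry. So $H(K'\mid W,K)=O(n)$, and Lemma 2 gives $\mathbb E|K'|=o(n)$.

Use (6) for $p\le1-\delta$, and $\phi_a^2\le1$ for larger $p$. The right side of (5) is then at most
$$\delta bn+\delta^{-b}\big(\theta b^2n+2\,\mathbb E|K'|\big).$$
Divide by $n$, and let $n\to\infty$, then $\theta\to0$, then $\delta\to0$. ∎

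*Proof of Theorem 1.* Since $H(x\mid U)\le\mathbb EM\cdot\log2$, Lemma 3 gives $I(x;W\mid U)=o(n)$. Couple a fresh cascade $T_{m+1}$ to the fresh sampler output. By F1,
$$I(T_{m+1};W\mid U)\le\omega(\eta)n+o(n).$$
This bounds every term of the sum in (2). Together with (4),
$$H(G\mid W)\le H(U\mid W)+H(G\mid W,U)\le\Phi_m(U)+\eta N+mn\,\omega(\eta)+o(N).\tag{7}$$
Let $\eta\to0$. ∎

### 3.3 Precision and recall

Call a sequence of genies *optimal for $m$* if $\Phi_m(U)=\Phi_m-o(N)$. By (7), our construction is optimal when $\eta$ tends to $0$ slowly enough with $n$.

**Theorem 2.** *Let the model be local and testable.*

1. *Suppose an estimator uses $m$ cascades and outputs at most $n^{1+o(1)}$ pairs. Then some optimal genie for $m$ certifies all but $o(n)$ of the true edges that it finds.*
2. *For every $\delta>0$, the edges certified by any optimal genie for $m$ can be recovered from $m+\delta\log n$ cascades.*

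In particular, giving up precision buys almost no recall. Whatever is found at precision $n^{-o(1)}$ can be recovered, with only $o(n)$ false edges, from $\delta\log n$ more cascades.

*Proof.* (1) The set $F$ of true edges found has expected size $O(n)$ and lies in a known set of $n^{1+o(1)}$ pairs. Hence $H(F\mid W)=o(N)$. For every $\eta$, Lemma 2 gives $\mathbb E|F\setminus K|=o(n)$. Let $\eta\to0$ slowly.

(2) Let $U$ be optimal and let $A$ be its certified set. By (2) and Theorem 1,
$$I(G;U\mid W)=H(G\mid W)-H(G\mid W,U)=o(N).$$
Since $H(A\mid G)=O(n)$, it follows that $H(A\mid W)=o(N)$.

Fix $\eta>0$ and take $\Delta$ from the definition of sparsity. Let $A^\circ$ consist of the edges of $A$ whose ends have degree at most $\Delta$. Then $H(A^\circ\mid W)=o(N)$ as well. By Markov's inequality, the $e^{o(N)}$ most probable values of $A^\circ$ given $W$ form a list that contains $A^\circ$ with probability $1-o(1)$.

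Take $m'=\delta\log n$ further cascades. Give a pair $(u,v)$ the score $\hat\psi(u,v)$, the average of $\psi(T(u),T(v))$ over these cascades, and score a set by summing over its pairs. We claim that with probability $1-o(1)$, every subset of every listed set has a score within $o(n)$ of its mean given $G$.

To see this, first replace the new cascades by sampler outputs. Each set has degree at most $\Delta$, so its score depends on $O(nm')$ independent bits, each with effect $O(1/m')$. By the bounded differences inequality [McDiarmid 1989], a deviation of $\zeta n$ has probability $e^{-\Omega(N)}$ for each fixed $\zeta>0$. A union bound over the $e^{o(N)}2^{\Delta n}$ sets applies. The replacement changes all scores and means by a common error bound whose expectation is an arbitrarily small multiple of $n$. This proves the claim.

For a listed set $B$, let $B^+$ be its pairs of positive score. By the claim and testability, every $B^+$ contains $o(n)$ non-edges, and $(A^\circ)^+$ omits $o(n)$ edges of $A^\circ$.

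Start with an empty output. While some $B^+$ contains at least $\eta n$ new pairs, add it, but stop after $k$ rounds. For fixed $k$, the output has $o(n)$ non-edges. Each round adds at least $\eta n/2$ true edges, so the limit of $k$ rounds is reached with probability $O(1/(k\eta))+o(1)$. If it is not reached, at most $\eta n+o(n)$ edges of $A^\circ$ are missed. Since $|A^\circ|\le\Delta n$, a large $k$ ensures that $O(\eta n)$ edges of $A$ are missed on average. Let $\eta\to0$ slowly. ∎

**Guarantees for a class of networks.** Let $\mathcal G_n$ be a class on which every ensemble is sparse, such as any class of bounded degree. Define
$$c^*=\lim_{\kappa\downarrow0}\ \limsup_{n\to\infty}\ \sup\left\{\frac{H_\nu(G)}{I_\nu(G;T)\log n}\ :\ \nu\text{ on }\mathcal G_n,\ H_\nu(G)\ge\kappa N\right\},$$
where an empty supremum is $0$.

**Corollary 1.** *In the cascade model, if $c>c^*$, one estimator recovers $E$ from $c\log n$ cascades, uniformly over $G\in\mathcal G_n$. If $c<c^*$, no estimator does.*

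*Proof.* Let $c^*<c'<c$ and $m=c'\log n$. For any ensemble on the class, $\Phi_m(U)$ is an average of the quantities $H_\nu(G)-mI_\nu(G;T)$ over the conditional laws $\nu$ of $G$ given $U$. For every $\kappa$ and large $n$, each of these is at most $\kappa N$. So $\Phi_m=o(N)$, and the genie $U=G$ is optimal.

By Theorem 2, the Bayes error with $c\log n$ cascades is $o(n)$ edges for every ensemble, including the least favorable one. The minimax theorem for finite games gives a uniform, possibly randomized, estimator.

Conversely, recovery forces $H(G\mid W)=o(N)$ for every ensemble on the class. If $c<c^*$, this contradicts (2) with a constant genie, along a subsequence. ∎

## 4. Evaluation on specific networks

We now solve the single-cascade problem for the cascade model. A family of edge sets $(E_c)_{c>0}$ is a *recovery profile* if the following hold for all $c>\delta>0$:

- $E_c$ can be recovered from $(c+\delta)\log n$ cascades.
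- With $(c-\delta)\log n$ cascades, every estimator that outputs at most $n^{1+o(1)}$ pairs finds only $o(n)$ edges outside $E_c$.

Thus $\mathbb E|E_c|/\mathbb E|E|$ is the optimal recall, up to an arbitrarily small change in $c$.

### 4.1 An arbitrary fixed network

For each $n$, let $G_0$ be any network of degree at most $\Delta$, and rename its nodes by a uniform permutation $\sigma$. The estimator may know $G_0$, so impossibility here applies even to an algorithm designed for this shape. We treat $\sigma$ as part of the unknown $G$ and use the renamed sampler of $G_0$. The proofs of Theorems 1 and 2 are unaffected.

Let $h(C)$ be the entropy of the records of a node set $C$ in one cascade on $G_0$. For a partition $\mathcal P$ of the nodes, put
$$J(\mathcal P)=\sum_{C\in\mathcal P}h(C)-h(V),\qquad\Psi_c(\mathcal P)=|\mathcal P|-c\,J(\mathcal P).$$
A maximizer $\mathcal P_c$ of $\Psi_c$ is a *principal partition* of the submodular function $h$ [Narayanan 1991].

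**Theorem 3.** *For $m=c\log n$, we have $H(G\mid W)=\Psi_c(\mathcal P_c)\log n+o(N)$. The edges inside the blocks of $\mathcal P_c$ form a recovery profile.*

We first compare partitions at two values of $c$.

**Lemma 4.** *Let $c_0<c$, and let $\mathcal P$ and $\mathcal R$ be partitions. Suppose that for each $C\in\mathcal P$, merging the blocks of $\mathcal R$ that meet $C$ does not increase $\Psi_c$. Then the number of edges that lie inside a block of $\mathcal P$ and are cut by $\mathcal R$ is*
$$O\!\left(\frac{\Psi_{c_0}(\mathcal P_{c_0})-\Psi_{c_0}(\mathcal P)}{c-c_0}\right).$$
*The constant depends only on $\Delta$ and the cascade model.*

*Proof.* Let $C\in\mathcal P$ meet the blocks $R_1,\dots,R_{p_C}$ of $\mathcal R$. By data processing and the hypothesis,
$$J_C:=\sum_ih(C\cap R_i)-h(C)\le\sum_ih(R_i)-h\Big(\bigcup_iR_i\Big)\le\frac{p_C-1}{c}.$$
The common refinement $\mathcal P\wedge\mathcal R$ therefore satisfies
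$$\Psi_{c_0}(\mathcal P\wedge\mathcal R)-\Psi_{c_0}(\mathcal P)=\sum_C(p_C-1-c_0J_C)\ge(c-c_0)\sum_CJ_C.$$

It remains to show that $J_C=\Omega(f)$, where $f$ is the number of cut edges in $C$. Assign the sets $C\cap R_i$ to two sides $C'$ and $C''$ so that at least $f/4$ edges point from $C'$ to $C''$. The seed indicators are independent and can be read from the records, so
$$J_C\ge I(T(C');T(C''))\ge\sum_{u\in C'}I(1\{t_u=0\};T(C'')).$$
At least $f/(4\Delta)$ nodes $u$ have an out-neighbor in $C''$. By (1) and Pinsker's inequality, each of them contributes at least a positive constant. ∎

*Proof of Theorem 3.* *From a partition to a genie.* Fix $\mathcal P$ and a large constant $L$, and order the nodes within each block. Sort the blocks with at most $L$ nodes into $O_L(1)$ types. Blocks of one type have the same size and internal edges, and their record laws are so close that any mixture of them has entropy within $1/L$ of each.

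The genie discloses $\sigma$ on the larger blocks. For each type, it discloses the set of name tuples, but not which block carries which tuple. It certifies all edges inside blocks. If there are $n_j$ blocks of type $j$, then
$$H(G\mid U)=\sum_j\log n_j!\ge(|\mathcal P|-n/L)\log n-O_L(n).$$
Subadditivity of entropy gives $I(G;T\mid U)\le J(\mathcal P)+n/L$. Letting $L\to\infty$ slowly, we obtain
$$\Phi_m(U)\ge\Psi_c(\mathcal P)\log n-o(N).\tag{8}$$

*From a genie to a partition.* Take the genie $U$ of Section 3.2. Join two nodes when $K$ contains a link between them or between their slots. Let $\mathcal P_U$ be the partition of $G_0$ into the resulting components.

Given the position in $G_0$ of one node of a component, the remaining positions can be specified by following links, at $O(1)$ bits each. Hence
$$H(G\mid U)\le\mathbb E|\mathcal P_U|\log n+O(n).$$

Let $K'$ be the set of all links inside components. Given $K$, we can describe $K'$ by locating the components with more than $L$ nodes and spending $O_L(1)$ bits per node on the others. This costs $(n/L)\log n+O_L(n)$ for every $L$. So $H(K'\mid K)=o(N)$, and Lemma 2 gives $\mathbb E|K'\setminus K|=o(n)$.

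By Lemma 3 and F2, given $U$, the fresh bits $x$ are within expected Hamming distance $o(n)$ of independent fair bits, one for each class of $K$. Using one independent bit for each class of $K'$ instead changes another $o(n)$ outputs on average. The components are then independent, and each has its correct sampler law. Apply F1 to these two changes, and twice more to pass between cascades and sampler outputs. This gives
$$H(T\mid U)\ge\mathbb E\sum_{C\in\mathcal P_U}h(C)-2\omega(\eta)n-o(n).$$
Since $H(T\mid G)=h(V)$, inequality (7) becomes
$$H(G\mid W)\le\mathbb E\Psi_c(\mathcal P_U)\log n+\big(\eta+3c\,\omega(\eta)\big)N+o(N).\tag{9}$$

*The profile.* Inequalities (2), (8) and (9) prove the entropy formula. They also show that the genie built from $\mathcal P_c$ is optimal, so Theorem 2 recovers its edges.

Now consider an estimator with $c_0\log n$ cascades, where $c_0<c$, and construct $U$ for that sample size. By Lemma 2, all but $o(n)$ of the true edges found lie inside blocks of $\mathcal P_U$. By (9) at $c_0$, the expected gap $\Psi_{c_0}(\mathcal P_{c_0})-\Psi_{c_0}(\mathcal P_U)$ is at most $(\eta+3c_0\omega(\eta))n+o(n)$. Apply Lemma 4 with $\mathcal P=\mathcal P_U$ and $\mathcal R=\mathcal P_c$, and let $\eta\to0$. ∎

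### 4.2 An efficient algorithm

Call a node set $C$ *$c$-cohesive* if every partition of it into $p\ge2$ parts satisfies
$$\sum_ih(C_i)-h(C)\ge(p-1)/c.$$
The following algorithm searches for small cohesive sets. It takes $O(n^k\log n)$ time and does not know the shape of the network.

> **Algorithm 1.** *Input:* $(c+\delta)\log n$ cascades and an integer $k\ge2$.
> 1. Keep every set of at most $k$ nodes that is $(c+\delta/2)$-cohesive when $h$ is replaced by empirical entropy.
> 2. Output every pair $(u,v)$ that lies in a kept set and has $\hat\psi(u,v)>0$.

A family of networks is *hyperfinite* if for every $\zeta>0$ there is a $k$ such that deleting at most $\zeta n$ edges leaves components with at most $k$ nodes. Bounded-degree planar networks are hyperfinite [Lipton and Tarjan 1980], as are boxes of a fixed lattice.

**Theorem 4.** *On every network of degree at most $\Delta$, Algorithm 1 recovers the edges that lie in $c$-cohesive sets of at most $k$ nodes. For a hyperfinite family, any $c_0<c$ and any $\eta>0$, one can choose $k$ so that these include all but $\eta n$ of the edges inside the blocks of $\mathcal P_{c_0}$.*

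*Proof.* By the law of large numbers, each edge in such a set is output with probability $1-o(1)$, uniformly.

To count false pairs, fix a small $\zeta>0$. Choose a sampler with error probability $\eta_0$ per node such that $2^m\eta_0^{\zeta m}\le n^{-3}$. With probability at least $1-n^{-2}$, each node's records then differ from its sampler outputs in at most $\zeta m$ cascades. If $\zeta$ is small enough, every kept set is empirically $(c+3\delta/4)$-cohesive for the sampler outputs.

Join two nodes if they read a common bit. This graph has bounded degree, so $O(n^p)$ sets of size at most $k$ have $p$ components in it. The components have independent outputs. For $p\ge2$, F3 shows that such a set is empirically $(c+3\delta/4)$-cohesive with probability $n^{-(p-1)-\Omega(1)}$. Thus only $o(n)$ disconnected sets are kept. The connected sets contain $O(n)$ pairs in all, and each non-edge among them passes step 2 with probability $o(1)$.

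For the second claim, delete at most $\zeta n$ edges so that the components form a partition $\mathcal Q$ with blocks of size at most $k$. By the proof of Proposition 1, this changes at most $\zeta'n$ records on average, where $\zeta'\to0$ as $\zeta\to0$. After the deletion the components are independent, so F1 gives
$$J(\mathcal P_{c_0}\wedge\mathcal Q)\le J(\mathcal P_{c_0})+2\omega(\zeta')n.$$
Hence $\mathcal P=\mathcal P_{c_0}\wedge\mathcal Q$ is within $2c_0\omega(\zeta')n$ of maximizing $\Psi_{c_0}$.

Let $\mathcal R$ maximize $\Psi_c$ among the refinements of $\mathcal Q$. Its blocks have at most $k$ nodes. They are $c$-cohesive, because splitting a block cannot increase $\Psi_c$. Each block of $\mathcal P$ lies in a block of $\mathcal Q$, so Lemma 4 applies. It follows that $\mathcal R$ cuts at most $\zeta n+O(\omega(\zeta')n)$ of the edges inside blocks of $\mathcal P_{c_0}$. Choose $\zeta$ small. ∎

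On hyperfinite networks, then, neither unlimited computation nor knowledge of the shape improves the leading constant.

### 4.3 Random directed networks

Finally, consider a sparse ensemble with two further properties:

- For each fixed $R$, all but $o(n)$ nodes have an $R$-neighborhood that is a tree without reciprocal edges.
- $H(G)\ge\mathbb E|E|\log n-o(N)$.

Both hold whenever directed edges appear independently with probabilities $O(1/n)$. This includes Erdős–Rényi graphs and block models with core-periphery or hierarchical structure.

Let the delays be integers with $\Pr(\tau=1)>0$, and let $T(v)=\min(t_v,r+1)$ for a fixed horizon $r\ge1$. Write $P_v$ for the parents of $v$. For $A\subseteq P_v$, let $I_v(A)$ be the mutual information between $T(v)$ and $T(A)$ on the realized network. Choose
$$A_v(c)\in\arg\max_{A\subseteq P_v}\ \big(c\,I_v(A)-|A|\big).$$

**Theorem 5.** *The sets $E_c=\{(u,v):u\in A_v(c)\}$ form a recovery profile.*

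The optimal recall thus depends only on the distribution of local neighborhoods. This parallels the observation of Gomez-Rodriguez et al. [2010] that accuracy changed little with global structure.

*Proof.* Fix $\eta>0$. Call $v$ *good* if its $(r+1)$-neighborhood is a tree as above with at most $L$ nodes, and its $2rL$-neighborhood has at most $L'$ nodes. Choose $L$ and then $L'$ so that at most $\eta n$ edges enter other nodes on average.

The parents of a good node have independent records, and these do not depend on that node's seed status or incoming delays. In particular, $I_v$ is supermodular. For $m=c\log n$, put
$$f_v^c(A)=|P_v\setminus A|-c\,\big(I_v(P_v)-I_v(A)\big).$$

*Lower bound.* Let the genie disclose $A_v=A_v(c)$ and the law of $(T(v),T(A_v))$ for good nodes, and $P_v$ for all other nodes. There are boundedly many possible laws, so the entropy assumption gives
$$H(G\mid U)\ge\mathbb E\sum_{v\text{ good}}|P_v\setminus A_v|\log n-o(N).$$

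Define a reference cascade from $U$ alone. At each step, a good uninfected node is infected with its conditional probability given its own past and that of $A_v$. Other nodes use their true conditional probability. The mutual information $I(G;T\mid U)$ is at most the expected relative entropy from the true cascade to this one. By the chain rule over steps and nodes, that relative entropy is $\sum_{v\text{ good}}(I_v(P_v)-I_v(A_v))$. Hence
$$H(G\mid W)\ge\Phi_m(U)\ge\mathbb E\sum_{v\text{ good}}\max_Af^c_v(A)\,\log n-o(N).\tag{10}$$

*Upper bound.* Let $F\subseteq E$ be any random set, and let $F_v$ be the parents of $v$ in $F$. We encode $G$ given $(W,F)$. Nodes that are not good cost $\eta N+O(n)$ in total.

For a good node, spend $O(1)$ bits on the law of $(T(v),T(P_v))$ and the positions of $F_v$ in the parent tuple. List all tuples that agree with $F_v$ and whose empirical joint law with $T(v)$ is close to this law. The true tuple is listed with probability $1-o(1)$.

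For a candidate tuple, let $A$ index the entries connected to $v$ by a chain of entries at successive distances at most $2r$. Then $A\supseteq F_v$. These entries have $O(1)$ possible values, and the others have at most $n^{|P_v\setminus A|}$. The records of the other entries are independent of those of $v$ and the entries in $A$.

For a listed tuple, however, the empirical mutual information between these two groups is close to $I_v(P_v)-I_v(A)$. By F3 and Markov's inequality, a tight enough closeness requirement ensures that the list has at most $n^{\max_{A\supseteq F_v}f_v^c(A)+\eta}$ members with probability $1-o(1)$. This holds for all possible $F_v$ at once. Send the index of the true tuple, or the whole tuple if this procedure fails. We obtain
$$H(G\mid W,F)\le\mathbb E\sum_{v\text{ good}}\max_{A\supseteq F_v}f_v^c(A)\,\log n+2\eta N+o(N).\tag{11}$$

*The profile.* Take $F=\emptyset$ and let $\eta\to0$ slowly. Then the genie in (10) is optimal, and Theorem 2 recovers $E_c$.

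Next, let $F$ be the true edges found by an estimator with $c_0\log n$ cascades, where $c_0<c$. Then $H(F\mid W)=o(N)$. For every $A\subseteq P_v$, supermodularity and the choice of $A_v=A_v(c)$ give
$$I_v(A)-I_v(A\cap A_v)\le I_v(A\cup A_v)-I_v(A_v)\le|A\setminus A_v|/c.$$
Therefore
$$f_v^{c_0}(A)\le f_v^{c_0}(A\cap A_v)-(1-c_0/c)\,|A\setminus A_v|.$$
Comparing (10) and (11) at $c_0$ now gives $\mathbb E|F\setminus E_c|=O(\eta n)+o(n)$. Since $\eta$ is arbitrary, the theorem follows. ∎

## 5. Further related work

Netrapalli and Sanghavi [2012] study cascades with independent seeds. They prove a Fano bound for approximate recovery over an arbitrary collection of graphs, which is the closest predecessor of Corollary 1. Their upper bound for general graphs assumes correlation decay and exceeds their lower bound by a factor of the degree. Abrahao et al. [2013] treat single-source cascades. Daneshmand et al. [2014] and Pouget-Abadie and Horel [2015] analyze convex estimators under incoherence or restricted eigenvalue conditions. Linkerhägner et al. [2026] establish the logarithmic order for weakly interacting Hawkes networks. These works do not determine the leading constant, although most of them address the stricter goal of exact recovery. Our statistic (1) follows the idea of testing edges through the first step of a cascade [Zhang et al. 2021].

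Applying Fano's inequality to a restricted ensemble is standard in graphical model selection [Santhanam and Wainwright 2012]. Bounds of this kind are known to be sharp in several models with special structure. These include support recovery with independent designs [Scarlett and Cevher 2017], whose arguments the proof of Theorem 5 adapts, and certain noiseless channels [Niles-Weed and Zadik 2021]. Lee et al. [2025] and Hou and Liu [2026] study the limits of recovering planted graphs from independent observations on pairs. Theorem 1 needs no such structure and allows any sparse prior.

Integrating entropy over an erasure probability, and relating the derivative to influences, are ideas from coding theory [Méasson et al. 2008; Kudekar et al. 2017]. Lemma 3 uses them to produce a short list of candidate links. The partition functional of Section 4.1 appears in secret-key agreement [Csiszár and Narayan 2004] and in info-clustering [Chan et al. 2016], from which the notion of a cohesive set comes. For blocks of two nodes, the condition that $m$ times the mutual information exceed $\log n$ is familiar from database alignment [Cullina et al. 2018].

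## 6. Conclusions

For local contagions on sparse networks, the sample complexity of inference reduces to a question about one cascade. The data determine a set of local links, and given these links, each cascade contributes almost all of its information without redundancy. Fano's bound with the best hint is therefore exact, and the best hints identify the recoverable edges.

Several questions remain. Our proofs need a fixed positive seed density and a finite time scale, so they do not cover single-source cascades or unrounded times. We have not solved the single-cascade problem explicitly for undirected Erdős–Rényi graphs. Finally, the estimator of Theorem 2 is not efficient, and we do not know whether its performance can be matched in polynomial time on every ensemble.
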